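# Regret, Storage and Turnover in Context-Aware Recommendation from a Changing Catalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** A course recommender must serve students of different backgrounds from a catalog that changes and is spread over several storage units, while keeping its own state small. For Hölder rewards, we determine the minimax regret of this problem within a factor $O(\log^2T)$, for every combination of $T$ rounds, $S$ bits of state, $U$ uploads and deletions, and $M$ storage units. With one unit, a state about the size of a single recommendation policy gives the optimal regret up to a critical number of replaced courses. Beyond that number, the required storage jumps to the size of the whole reward table. With $M$ units, the cost of each replacement is multiplied by $1+\min\{M,K\}/S$, where $K$ is the number of distinguishable courses. Two results for classical bandits follow. If $n$ arms arrive and expire arbitrarily, $O(\log^2T)$ bits suffice for regret $\tilde O(\sqrt{nT})$. If $K$ arms can also return, with $U$ changes of availability and $\log^2T\ll S\ll K$, the minimax regret is $\tilde\Theta(\min\{T,\sqrt{TK(1+U/S)}\})$.

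## I. Introduction

Platforms for Massive Open Online Courses (MOOCs) offer more courses than a student can inspect, and the right course depends on the student. Hou et al. [1] modeled recommendation on such platforms as a contextual bandit problem over a very large set of arms. They asked for an algorithm with small regret and small storage that also supports a changing catalog held in distributed storage units.

One key challenge is that these requirements conflict. If the catalog is fixed, a learner can compare the courses one at a time and remember only the current winner for each kind of student. If the winner can be withdrawn, the discarded comparisons become relevant again. The learner can store them all, which takes a full table of rewards, or repeat them, which costs regret. Distribution adds another difficulty. If the units keep no common upload order, even remembering which courses are new takes memory.

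Previous work leaves this conflict unresolved. The algorithms of [1] allow uploads only and store a number of tree nodes linear in $T$. Algorithms for arbitrary availability [5], [7] keep statistics for every explored arm or region. The logarithmic-space algorithms of [9], [10] assume a fixed arm set.

This paper gives the trade-off. Suppose that at accuracy $\epsilon$ there are $N$ distinguishable students and $K$ distinguishable courses. Up to logarithmic factors, average regret $\epsilon$ is attainable **if and only if** $S\gtrsim N$, $T\gtrsim NK/\epsilon^2$, and

$$
S\gtrsim NK\qquad\text{or}\qquad T\gtrsim \frac{NU}{\epsilon^2}\left(1+\frac{\min\{M,K\}}{S}\right).\tag{1}
$$

Theorem 4 is the precise statement. The first two conditions come from standard arguments, and condition (1) is the new part. The main contributions are as follows.

- We give an algorithm that handles adaptive uploads and deletions with $O(\log^2T)$ bits per context cell. A replacement costs about as much as learning one new course, although almost all past estimates are forgotten.
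- We extend the algorithm to any number of storage units, including far more units than bits of state.
- We prove matching lower bounds for arbitrary learners with $S$ bits. They hold for i.i.d. students and catalog changes fixed in advance.
- We deduce near-optimal bounds for mortal and sleeping bandits with limited memory.

Section II reviews related works and Section III formulates the problem. Sections IV and V present the two algorithms and bound their regret. Section VI proves the lower bounds and the trade-off. Section VII evaluates it on an example, and Section VIII concludes.

## II. Related Works

Two lines of work meet in this problem. The first studies large or changing arm sets. Hierarchical partitions of the arm space were developed in [2], [3], and [1] combined them with a partition of the contexts. The minimax regret for Lipschitz contextual bandits with unrestricted memory is due to Lu et al. [4] and Slivkins [5]. Arms that expire were studied in [6], arms that sleep and return in [7], and arriving arms recently in [8]. With unrestricted memory, changes of availability do not worsen the minimax exponent [5], [7]. We show that they do when memory is limited.

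The second line studies memory. Liau et al. [9] learn a fixed set of arms with a constant number of words by scanning it repeatedly. Zhu and Huang [10] attain the optimal rate for non-contextual Lipschitz bandits with $O(\log T)$ bits. These are the closest algorithms to ours. Trade-offs between bits and batches, again for fixed arm sets, appear in [11], [12]. Braverman et al. [13] study streaming bandits whose arms expire in order of arrival. They count stored arms, and a discarded arm is lost. Here every listed course can be recommended, deletions come in any order, and we count the bits of the learner's state. We know of no earlier trade-off between this quantity and the number of catalog changes.

Several of our tools are borrowed. Repeated scanning comes from [9]. Our blocks follow the logarithmic method of Bentley and Saxe [14]. The distributed algorithm uses the Misra–Gries summary [15] and the idea of set reconciliation [16]. Lemma 6 is the change-of-measure argument of [17], and Lemma 7 adapts the information bound for the index problem (see [18]).

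## III. Problem Formulation

### A. System Model

The catalog is held in $M$ storage units, each of which is a list of courses. An upload appends a course to one list. A deletion removes any entry and preserves the order of the others. A course that returns counts as a new upload. The catalog is always nonempty and has at most $T^\kappa$ entries, for a constant $\kappa\ge1$.

Each round $t=1,\dots,T$ has three steps.

1. The environment changes the catalog and presents a student with context $x_t$. In round 1 it sets the initial catalog.
2. The learner sees $t$, $x_t$, the current lists, and a report of the positions deleted and appended in this round. It recommends a listed course $c_t$.
3. The learner observes a reward $r_t\in[0,1]$ with conditional mean $f(x_t,c_t)$ and updates its state.

Only the state, a string of $S\ge1$ bits, passes from one round to the next. The catalog is read-only. Computation within a round is unrestricted and may be randomized.

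The environment knows $f$ and may react to past recommendations and rewards. We write $U^+$ and $U^-$ for the numbers of uploads and deletions after round 1. Our algorithms replace $r_t$ by a Bernoulli variable with mean $r_t$, so we treat rewards as binary.

### B. Context and Course Model

Contexts lie in $[0,1]^{d_X}$ and courses have feature vectors in $[0,1]^{d_C}$, where $d_X,d_C\ge1$.

**Assumption 1.** *For known $\alpha,\beta\in(0,1]$,*
$$|f(x,c)-f(x',c')|\le\|x-x'\|_\infty^\alpha+\|c-c'\|_\infty^\beta .$$

Put $a=d_X/\alpha$ and $b=d_C/\beta$, so that $a,b\ge1$. Implicit constants depend only on $d_X,d_C,\alpha,\beta,\kappa$.

**Definition 1.** *An $\epsilon$-partition divides the contexts into $N$ cells and the course space into $K$ cells so that, for each context cell $P$ and course cell $v$,*
$$\mu(P,v)\le f\le\mu(P,v)+\epsilon\ \text{ on }P\times v,\qquad\text{where }\mu(P,v)=\inf_{P\times v}f .$$

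Under Assumption 1, uniform grids give $N=O(\epsilon^{-a})$ and $K=O(\epsilon^{-b})$. A course cell is *occupied* if it contains a listed course.

We also use the *finite model*, with $N$ student types, $K$ course types and an arbitrary table of means. There the singletons form an $\epsilon$-partition for every $\epsilon$. Throughout, $T\ge8$, $K\le T$, and $1/\epsilon$ is an integer at most $T$.

### C. The Regret of the Learning Algorithm

Let $\mathcal A_t$ be the set of courses listed in round $t$. The regret is
$$R(T)=\sum_{t=1}^T\Big(\max_{c\in\mathcal A_t}f(x_t,c)-f(x_t,c_t)\Big).$$
The minimax regret is $R^*(T,S,U,M)=\inf\sup\mathbb E[R(T)]$. The infimum is over learners with $S$ bits. The supremum is over all $f$ satisfying Assumption 1 and all environments with $M$ units and $U^+,U^-\le U$.

## IV. Descending Level Scan

### A. Algorithm of Course Recommendation

If a set of courses only shrinks, an upper bound on its best reward stays valid forever. We therefore cover the catalog by a few shrinking sets and keep one descending bound for each.

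**Blocks.** Regard the initial catalog as uploaded in round 1. Let $2^j$ be the largest power of two dividing $t$. After the changes of round $t$ we open a block $B_t$ of *height* $j$. Its *members* are the listed courses uploaded in rounds $t-2^j+1,\dots,t$. It is open in rounds $t,\dots,t+2^j-1$. A block is *older* than another if it opened earlier.

The blocks open in round $t$ correspond to the ones in the binary expansion of $t$. Their upload intervals partition $\{1,\dots,t\}$ in order of age. So at most $L=\lfloor\log_2T\rfloor+1$ blocks are open, and each listed course is a member of exactly one of them.

**Definition 2.** *A system of views assigns to each open block $B$, in each round $t$, a set $V_B(t)$ of occupied cells. This set must include every cell that contains a listed member of $B$ and no listed member of an older open block. The load of the system is*
$$\Lambda=\sum_B\Big|\bigcup_tV_B(t)\Big| .$$

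**Records.** Number the course cells $1,\dots,K$. For each context cell $P$ and open block $B$, the learner keeps a level $\ell$, a pointer $v$ to a course cell, a sample count $n$ and a reward sum. When $B$ opens, $\ell=1$, $v=1$ and the counters are zero. When $B$ closes, its records are erased.

To *advance* a record is to clear its counters and move its pointer to the next cell. When the pointer passes $K$, it returns to $1$ and the level drops by $\epsilon$. The samples that a record collects at one level and one pointer value form a *test*. Let $\hat\mu$ be their average, and let $w(n)=\sqrt{2\ln T/n}$.

**Algorithm 1: Descending Level Scan (DLS), round $t$**

1. Update the blocks and views. Find the cell $P$ containing $x_t$, and use only the records of $P$ below.
2. Select the open block $B$ with the highest level, breaking ties in favor of the oldest. Let $\ell$ and $v$ be its level and pointer.
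3. If $\ell=0$, recommend any listed course and end the round.
4. If $v\notin V_B(t)$, advance the record and return to step 2.
5. Recommend any listed course in cell $v$, and add its reward to the record.
6. If $\hat\mu+w(n)\le\ell-\epsilon$, advance the record.

The loop ends because a record can advance at most $K/\epsilon$ times. All records together take $O(N\log^2T)$ bits.

### B. Regret Analysis of DLS

**Lemma 1.** *With probability at least $1-2T^{-2}$, every test of a pair $(P,v)$ satisfies, after each of its samples,*
$$\mu(P,v)-w(n)\le\hat\mu\le\mu(P,v)+\epsilon+w(n).\tag{2}$$

*Proof.* See Appendix A. ∎

Fix $P$. If the record of $B$ has level $\ell$ and pointer $v$, define the *ceiling* of a cell $u$ as $h_B(u)=\ell-\epsilon$ for $u<v$, and $h_B(u)=\ell$ for $u\ge v$. An advance lowers $h_B(v)$ to $\ell-\epsilon$ and changes no other ceiling. This remains true when the pointer wraps around.

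**Lemma 2.** *Suppose (2) holds. At all times, if a cell $u$ contains a listed member of an open block $B$, then $\mu(P,u)\le h_B(u)$.*

*Proof.* We use induction over the steps of the algorithm. A new block has all ceilings equal to 1, and it never gains members. So it suffices to consider an advance of $B$ at level $\ell$ from a cell $v$ that contains a listed member of $B$.

If the advance occurs in step 6, then $\mu(P,v)\le\hat\mu+w(n)\le\ell-\epsilon$.

If it occurs in step 4, then by Definition 2 the cell $v$ contains a listed member of an older open block $B'$. By the tie-breaking rule, the level of $B'$ is at most $\ell-\epsilon$. The induction hypothesis gives $\mu(P,v)\le h_{B'}(v)\le\ell-\epsilon$. ∎

A cell may be tested again at each of the $1/\epsilon$ levels. The next lemma shows that the costs of these tests form a harmonic series.

**Lemma 3.** *Suppose (2) holds. For any system of views,*
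$$R(T)\le5\epsilon T+\frac{42\,N\Lambda\ln^2T}{\epsilon}.$$

*Proof.* Let $\ell$ be the highest level at the moment of a recommendation. The best listed course is a member of an open block, so by Lemma 2 its mean is at most $\ell+\epsilon$. A recommendation in step 3 therefore costs at most $\epsilon$. A recommendation in step 5 costs at most $g+\epsilon$, where $g=\ell-\mu(P,v)\le1$. Rounds ending in step 3 and rounds with $g\le4\epsilon$ contribute at most $5\epsilon T$ in total.

Consider a test with $g>4\epsilon$. Once $n\ge32\ln T/g^2$, we have $w(n)\le g/4$, and (2) gives
$$\hat\mu+w(n)\le\mu(P,v)+\epsilon+g/2=\ell+\epsilon-g/2\le\ell-\epsilon .$$
So the test has at most $33\ln T/g^2$ samples. Each costs at most $5g/4$, and the whole test costs at most $42\ln T/g$.

For a fixed triple $(P,B,v)$ there is at most one test per level, and the corresponding values of $g$ differ by multiples of $\epsilon$. The tests with $g>4\epsilon$ therefore cost at most
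$$\frac{42\ln T}{\epsilon}\sum_{i=4}^{1/\epsilon}\frac1i\le\frac{42\ln^2T}{\epsilon}.$$
At most $N\Lambda$ triples are ever sampled. ∎

**Theorem 1.** *DLS can be run with $O((N+M)\log^2T)$ bits so that, with probability at least $1-2T^{-2}$,*
$$R(T)\le5\epsilon T+O\!\left(\frac{N\,(K+\min\{U^+,U^-\})\log^3T}{\epsilon}\right).$$

*Proof.* In each unit, the listed members of the open blocks form consecutive segments. The learner stores their lengths in $O(M\log^2T)$ bits and updates them from the reports. It thus knows the block of every listed course, and it uses the smallest views allowed by Definition 2.

For the analysis, order all courses by upload round, breaking ties in a fixed way. Call a course *senior* if it is the first listed course of its cell. A cell lies in $V_B(t)$ exactly when its senior course is a member of $B$.

A senior course stays senior until it is deleted, and at most $K$ courses are senior at the end. So at most $K+U^-$ courses are ever senior. Each is a member of at most one block of each height. Hence $\Lambda\le L(K+U^-)$.

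Alternatively, the initial courses belong only to the $L$ blocks $B_1,B_2,B_4,\dots$, which contribute at most $LK$ to the load. The later courses contribute at most $LU^+$. Hence $\Lambda\le L(K+U^+)$. Now apply Lemmas 1 and 3. ∎

*Remark 1:* Uploads alone or deletions alone cost only logarithmic factors. The relevant quantity is the turnover $\min\{U^+,U^-\}$. Restarting a fixed-catalog algorithm after each deletion would multiply $K$ by the number of deletions, whereas here the two are added.

## V. Distributively Stored Catalog

### A. Distributed Algorithm for Many Storage Units

When $M$ exceeds the memory, the segment lengths cannot be stored. We replace them by larger views that have short descriptions. Fix an integer $\sigma\ge1$.

The *window* of a block $B_t$ of height $j$ consists of rounds $t-2^j+1,\dots,t+2^j$. It covers the uploads of the members and the whole period in which the block is open. The windows of one height partition time. For each height, the learner keeps one summary of the current window. A block whose window starts in round 1 views all occupied cells. The other blocks use one of two rules.

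**Tail rule, for $M\le K$.** Suppose the window has so far seen $u$ uploads, of which $u_p$ went to unit $p$. The deterministic Misra–Gries summary [15] stores $\sigma$ unit names with counters. It returns integers $\hat u_p$ satisfying $u_p-u/(\sigma+1)\le\hat u_p\le u_p$ for every $p$. The learner also stores $u$ and sets $\bar u_p=\hat u_p+\lfloor u/(\sigma+1)\rfloor$. Then
$$u_p\le\bar u_p\le u_p+u/\sigma.\tag{3}$$
The view consists of the cells of the last $\bar u_p$ courses of each unit $p$, or of the whole list if it is shorter.

**Set rule, for any $M$.** This rule uses only the current set of occupied cells. It needs neither the lists nor the reports. Lemmas 2 and 3 refer to courses only through the cells they occupy. We may therefore treat each maximal period during which a cell is occupied as a single course. This does not increase $U^+$ or $U^-$.

Let $\mathbb F$ be the smallest field of characteristic two with at least $(2T)^{\sigma+4}$ elements. At the end of each round, the learner draws a fresh uniform $z\in\mathbb F$. It stores $z$ and the fingerprint $\sum_{v\text{ occupied}}z^v$. In the next round it searches for a set that has this fingerprint and differs from the current occupied set in at most $\sigma$ cells. It takes a match to be the previous occupied set.

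The summary lists the cells that became occupied during the window. If this list would exceed $\sigma$ entries, or if a search finds no match, a flag is raised for the rest of the window. The view is the set of all occupied cells when the flag is up. Otherwise it is the set of occupied cells on the list.

**Algorithm 2: Distributed DLS.** Run Algorithm 1 with the tail rule if $M\le K$, and with the set rule otherwise.

### B. Regret Analysis of Distributed DLS

**Lemma 4.** *Each rule uses $O(\sigma\log^2T)$ bits. Let $U^+,U^-\le U$. The tail rule gives a system of views with $\Lambda\le L(K+3U+MU/\sigma)$. With probability at least $1-T^{-2}$, the set rule gives one with $\Lambda\le L(K+U+2KU/\sigma)$.*

*Proof.* Each of the $L$ summaries takes $O(\sigma\log T)$ bits, as does the fingerprint. The blocks whose windows start in round 1 contribute at most $LK$ to the load. Consider any other block. Let $u$ and $d$ be the numbers of uploads and deletions in its whole window, and let $u_p,d_p$ be those in unit $p$.

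Under the tail rule, the lower bound in (3) shows that the view covers all listed courses uploaded in the window. So Definition 2 holds. A course that is $i$-th from the end of unit $p$ just before the window stays at least $(i-d_p)$-th from the end during it. By (3), it is viewed only if $i\le d_p+u_p+u/\sigma$. Adding the $u$ new courses, the block contributes at most $2u+d+Mu/\sigma$.

Under the set rule, distinct sets define distinct polynomials of degree at most $K$. The next catalog is independent of the fresh $z$, and a search has at most $(K+1)^\sigma$ candidates. So the probability of a false match in any round is at most $T(K+1)^\sigma K/|\mathbb F|\le T^{-2}$. Without false matches, Definition 2 holds, and the flag is raised only if $u+d>\sigma$. The block then contributes at most $u+K(u+d)/\sigma$.

Each round lies in at most $L$ windows. Summing over blocks proves both bounds. ∎

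**Theorem 2.** *Let $U^+,U^-\le U$. Distributed DLS uses $O((N+\sigma)\log^2T)$ bits. With probability at least $1-3T^{-2}$,*
$$R(T)\le5\epsilon T+O\!\left(\frac{N\log^3T}{\epsilon}\Big(K+U+\frac{U\min\{M,K\}}{\sigma}\Big)\right).$$

*Proof.* Combine Lemmas 1, 3 and 4. ∎

*Remark 2:* The summaries describe the catalog and not the rewards, so all context cells share them. This is why the last term is divided by the total memory rather than the memory per context cell.

## VI. Storage Complexity

We first record the standard alternative of storing the whole reward table (compare [5], [7]).

**Lemma 5.** *With $O(NK\log T)$ bits, one can achieve $\mathbb E[R(T)]=O(\epsilon T+NK\log T/\epsilon)$ for all $U$ and $M$.*

*Proof.* See Appendix A. ∎

We now show that the better of Theorem 2 and Lemma 5 is always nearly optimal.

### A. Lower Bounds in the Finite Model

In this subsection $4\le K\le T$ and $0<\Delta\le1/10$. Students are i.i.d. uniform on the $N$ types. Rewards are Bernoulli with mean $1/2$ or $1/2+\Delta$, and in the second case the course is *good* for that type.

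The table and all catalog changes are drawn at random before round 1. By averaging, it suffices to consider deterministic learners. Let $\pi_t(P)$ be the entry that the learner would recommend in round $t$ if $x_t=P$. The map $\pi_t$ is independent of $x_t$.

Information is measured in nats, so a state has entropy at most $S$. The relative entropy between the two reward laws is at most $4\Delta^2$ in either direction. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the fact that, for independent $X_i$,
$$\sum_iI(X_i;Y)\le I\big((X_i)_i;Y\big).\tag{4}$$

**Lemma 6.** *Consider at most $\tau$ consecutive rounds with a fixed catalog of distinct courses. Let a random variable $G$ specify the starting state, the catalog, a table of means, a type $P$, and a set of $n$ entries that have mean $1/2$ for $P$. Given $G$, draw $J$ uniformly from this set and make it good for $P$. Then in each of these rounds,*
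$$\Pr[\pi_t(P)=J]\le\frac1n+\sqrt{\frac{2\Delta^2\tau}{Nn}} .$$

*Proof.* See Appendix B. ∎

The next lemma shows that a learner without the table must learn returning courses again.

**Lemma 7.** *Suppose that (i) $S\le N/8$, or (ii) $S\le NK/48$ and $\Delta^2T\le NU/128$. Then for every learner, some environment with one unit and $U^+,U^-\le U$ gives $\mathbb E[R(T)]\ge\Delta T/4$.*

*Proof.* Take $m$ disjoint pairs of courses. For each pair $i$, an independent uniform vector $\theta^i\in\{0,1\}^N$ specifies which of its two courses is good for each type. Divide time into epochs of $\tau$ rounds. In each epoch, the catalog is one pair $j$, drawn uniformly and independently. If a pair is drawn twice in a row, no change is made.

Fix a round. Let $W$ be the state before its epoch and $j^-$ the previous pair, both constant for the first epoch. Since $j$ is independent of the table and of $(W,j^-)$, inequality (4) gives
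$$I(\theta^j;W,j^-,j)=\frac1m\sum_iI(\theta^i;W\mid j^-)\le \frac Sm .$$
Let $Y$ consist of $(W,j^-,j)$ and the earlier contexts and rewards of the epoch. A context adds no information about $\theta^j$. A reward adds at most $4\Delta^2$, by comparison with a fair coin. So
$$I(\theta^j;Y)\le\eta:=S/m+4\Delta^2(\tau-1).$$

The variable $Y$ determines $\pi_t$. By Pinsker's inequality, $\pi_t(P)$ is good for $P$ with probability at most $1/2+\sqrt{I(\theta^j_P;Y)/2}$. By (4) and concavity, the average over $P$ is at most $1/2+\sqrt{\eta/(2N)}$. If $\eta\le N/8$, every round therefore costs at least $\Delta/4$ in expectation.

In case (i), take $m=\tau=1$, so that the catalog never changes. In case (ii), take $m=\lfloor K/2\rfloor\ge K/3$ and $\tau=\lceil T/(\lfloor U/2\rfloor+1)\rceil$. Then $U^+,U^-\le U$ and $\tau-1\le2T/U$. In both cases $\eta\le N/8$. ∎

The factor $\min\{M,K\}/S$ needs a different argument. A state may be large enough to name every good course in the present catalog, so one entropy bound does not suffice. We hide the good uploads among decoys and use the memory limit twice. When the uploads are reported, the learner cannot tell the good ones from the decoys. One round later, it cannot tell the uploads from the old entries.

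The decoys themselves reveal part of the table, and this could help to decode the state. The following lemma controls that effect.

**Lemma 8.** *Let independent finite random variables $\omega_i$ be split into $k$ groups, each of size at least two. Let $W$ have entropy at most $S$. Independently of $(\omega,W)$, choose independent uniform indices $Z_1,\dots,Z_k$, one from each group. Then*
$$\sum_{\gamma=1}^kI\big(\omega_{Z_\gamma};W\mid Z,(\omega_{Z_\delta})_{\delta\ne\gamma}\big)\le S .$$

*Proof.* For an index $i$ outside a set $A$, put
$$\phi(i\mid A)=I(\omega_i;W\mid\omega_A)=H(\omega_i)-H(\omega_i\mid W,\omega_A).$$
This is nondecreasing in $A$. Let $Z'_\gamma$ be the cyclic successor of $Z_\gamma$ in its group. Replacing $Z_\gamma$ by $Z'_\gamma$ does not change the law of $Z$. So the $\gamma$-th term equals
$$\mathbb E\,\phi\big(Z'_\gamma\mid Z\setminus\{Z_\gamma\}\big)\le\mathbb E\,\phi\big(Z'_\gamma\mid Z\cup\{Z'_1,\dots,Z'_{\gamma-1}\}\big).$$
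For each fixed $Z$, the terms on the right sum by the chain rule to $I(\omega_{Z'};W\mid\omega_Z)\le S$. ∎

**Lemma 9.** *Let $k=400\max\{S,N\}$ and $M'=\min\{M,K\}$. Suppose that $M'\ge6k$, $U\ge2k$ and $\Delta^2T\le NUM'/(19200k)$. Then for every learner, some environment with $M$ units and $U^+,U^-\le U$ gives $\mathbb E[R(T)]\ge\Delta T/16$.*

*Proof.* **Construction.** Let $q=\lfloor M'/(3k)\rfloor\ge2$. Use $m=kq\ge M'/6$ units, arranged in $k$ groups of size $q$, and leave the other units empty. Unit $i$ has three courses of its own, labeled by $\mathbb Z_3$, and always lists exactly one of them. We identify a catalog with its vector of labels, and an entry with its unit.

For each unit, draw independently and uniformly a base label $y_i\in\mathbb Z_3$ and a secret $\omega_i=(s_i,o_i)\in\{\pm1\}\times\{1,\dots,N\}$. The course with label $y_i+s_i$ is good for type $o_i$. All other means are $1/2$.

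Let $E=\lfloor U/(2k)\rfloor\ge U/(4k)$, and use epochs of length $\tau=\max\{4,\lceil T/E\rceil\}$. Since $m\ge800$,
$$\Delta^2\tau\le4\Delta^2+4k\Delta^2T/U\le Nm/400.\tag{5}$$

For each epoch, draw afresh one uniform unit $Z_\gamma$ from each group $\gamma$, and a uniform sequence $\iota_1,\dots,\iota_N$ of distinct groups. Put $J_j=Z_{\iota_j}$ and $O_j=o_{J_j}$. In the first round of the epoch the catalog is $y$. From the second round on it is
$$
y'_i=\begin{cases}y_i+s_i,&i\in\{J_1,\dots,J_N\},\\ y_i-s_i,&i\in Z\setminus\{J_1,\dots,J_N\},\\ y_i,&i\notin Z.\end{cases}
$$
The entries in the middle case are the decoys. There are at most $E$ epochs, each with at most $2k$ uploads and $2k$ deletions. Hence $U^+,U^-\le U$.

**Reduction to one good entry.** Fix a round $t$ that is third or later in its epoch. The $O_j$ are independent and uniform, so a good entry exists for $x_t$ with probability at least $1-1/e$. The learner selects one with probability at most $N^{-1}\sum_j\Pr[\pi_t(O_j)=J_j]$. By symmetry in $j$, the expected regret of the round is at least
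$$\Delta\big(1-1/e-p\big),\qquad p=\Pr[\pi_t(O_1)=J_1].\tag{6}$$

Replace the reward in the second round of this epoch by a fair coin. This changes $p$ by at most $\Delta$. Let $W_0$ and $W_1$ be the states after the first and second rounds of the epoch. Now $W_1$ is a function of $(W_0,y,y',\xi)$, where $\xi$ is the independent context and coin of the second round. Define
$$G=(W_1,\ y',\ J_2,\dots,J_N,\ O_1,\dots,O_N).$$
The pair $(G,J_1)$ determines the law of the rest of the epoch. We show in two steps that $J_1$ is nearly uniform given $G$.

**Step 1: a good upload looks like a decoy.** Let
$$C=\big(W_0,\ y,\ Z,\ \iota,\ \xi,\ (\omega_{Z_\gamma})_{\gamma\ne\iota_1}\big).$$
The draws $Z,\iota,\xi$ are independent of $(W_0,y,\omega)$, and $\iota_1$ is uniform on the $k$ groups. Without $W_0$, the tuple $C$ is independent of $\omega_{J_1}$. Lemma 8, applied conditionally on $y$, therefore gives $I(\omega_{J_1};C)\le S/k$.

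Let $(\tilde s,\tilde o)$ be a fresh uniform secret. By Pinsker's inequality, the law of $(C,s_{J_1},O_1)$ is within total variation $\sqrt{S/(2k)}$ of the law of $(C,\tilde s,\tilde o)$. The same holds for $(C,-s_{J_1},\tilde o)$, because $\tilde s$ is symmetric.

Let $Q$ be the modified experiment in which $y'_{J_1}=y_{J_1}-s_{J_1}$ and $O_1=\tilde o$. In both experiments, $(G,J_1)$ is the same function of $(C,\ y'_{J_1}-y_{J_1},\ O_1)$. Passing to $Q$ thus changes its law by at most $\sqrt{2S/k}$.

**Step 2: a decoy looks like an old entry.** Work under $Q$. Call a group *free* if it is not among $\iota_2,\dots,\iota_N$. There are $k'=k-N+1\ge k/2$ free groups. The pair $(G,Z)$ is now generated without reference to $\iota_1$. So, given $(G,Z)$, the index $\iota_1$ is uniform on the free groups.

Let $G^-$ be $G$ without $W_1$. Since $y$ is uniform, $y'$ is uniform and independent of $(\omega,Z,\iota,\tilde o)$. Hence, given $G^-$, the $Z_\gamma$ of the free groups are independent and uniform. For each value of $G^-$, inequality (4) bounds the sum of their mutual informations with $W_1$ by $S$.

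It follows that the conditional law of $J_1$ given $G$ has expected relative entropy at most $S/k'$ from the uniform law on the $n=k'q\ge m/2$ units of the free groups. Making it exactly uniform changes the law of $(G,J_1)$ by at most $\sqrt{S/(2k')}\le\sqrt{S/k}$.

**Conclusion.** After these changes Lemma 6 applies with $P=O_1$. Using (5), $S/k\le1/400$ and $n\ge400$, we get
$$p\le\Delta+\sqrt{\frac{2S}k}+\sqrt{\frac Sk}+\frac1n+\sqrt{\frac{2\Delta^2\tau}{Nn}}\le0.1+0.071+0.05+0.003+0.1<0.33 .$$
By (6), the round costs at least $0.3\Delta$. There are at least $T-2\lceil T/4\rceil\ge T/4$ such rounds. ∎

**Theorem 3.** *Let $c_0=10^{-8}$. Suppose that one of the following holds:*

1. $S\le c_0N$;
2. $\Delta^2T\le c_0NK$;
3. $S\le c_0NK$ *and* $\Delta^2T\le c_0NU\max\{1,\min\{M,K\}/S\}$.

*Then every learner with $S$ bits has $\mathbb E[R(T)]\ge\Delta T/16$ in some environment of the above kind with $M$ units and $U^+,U^-\le U$.*

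*Proof.* Lemma 7(i) covers $S\le N/8$, which includes case 1.

Suppose that $\Delta^2T\le NK/32$, which includes case 2. List all $K$ courses permanently, and give each type one independent uniform good course. Apply Lemma 6 to each type, conditioning on the good courses of the others. The success probability in each round is at most $1/4+1/4$, so the regret is at least $\Delta T/2$.

In case 3 we may assume $S>N/8$. In the notation of Lemma 9, this gives $k\le3200S$.

- If $M'<6k$, then $\Delta^2T\le19200c_0NU$, and Lemma 7(ii) applies.
- If $M'\ge6k$ and $U<2k$, then $\Delta^2T\le6400c_0NK$, and the preceding paragraph applies.
- Otherwise Lemma 9 applies, since $19200\cdot3200\,c_0<1$. ∎

### B. The Trade-off

Define
$$\rho_1=T^{-\frac1{a+b+2}},\qquad\rho_2=S^{-\frac1a},\qquad\rho_3=S^{-\frac1{a+b}},\qquad\rho_4=\Big(\frac UT\Big)^{\frac1{a+2}},$$
$$\rho_5=\min\left\{\Big(\frac{UM}{ST}\Big)^{\frac1{a+2}},\ \Big(\frac U{ST}\Big)^{\frac1{a+b+2}}\right\}.$$
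These are the accuracies permitted by learning the table once, storing a policy, storing the table, relearning replaced courses, and locating them among the units. Put
$$\rho=\max\Big\{\rho_1,\ \rho_2,\ \min\big\{\rho_3,\max\{\rho_4,\rho_5\}\big\}\Big\}.$$

**Theorem 4.** *There are constants $c,C,T_0>0$ such that, for all integers $T\ge T_0$, $S\ge1$, $U\ge0$ and $M\ge1$,*
$$c\,\rho T\le R^*(T,S,U,M)\le C\,\rho T\log^2T .$$
*If $M\le\max\{1,cS/\log^2T\}$, the upper bound needs only $\min\{U^+,U^-\}\le U$.*

*Proof.* **Upper bound.** Let $\lambda=C_0\log^2T$ for a large constant $C_0$. If $\lambda\rho>1$, the bound is trivial. Otherwise choose $\epsilon\in[\lambda\rho,2\lambda\rho]$ with $1/\epsilon$ an integer, and take the uniform $\epsilon$-partition. From $\rho\ge\rho_1,\rho_2$ and $a,b\ge1$, we get $K\le T$ and
$$N=O(S/\lambda),\qquad NK/\epsilon=O(\epsilon T/\lambda^4).$$

If $\rho\ge\rho_3$, then $NK=O(S/\lambda^2)$. The table fits in memory, and Lemma 5 gives regret $O(\epsilon T)$.

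Otherwise $\rho\ge\rho_4,\rho_5$, and therefore
$$\frac{NU}\epsilon\Big(1+\frac{\min\{M,K\}}S\Big)=O(\epsilon T/\lambda^3).$$
Run Distributed DLS with $\sigma=\lfloor c_1S/\log^2T\rfloor$ for a small constant $c_1$. Since $S\ge\rho^{-a}\ge\lambda$, a large $C_0$ ensures that $\sigma\ge1$ and that the state fits in $S$ bits. As $\lambda^3\ge\log^5T$, Theorem 2 gives expected regret $O(\epsilon T)$. For the last assertion, use Theorem 1 in place of Theorem 2.

**Lower bound.** Let $\Delta=c_0\rho$, $N=\lceil\Delta^{-a}\rceil$ and $K=\lceil\Delta^{-b}\rceil$. Then $4\le K\le T$ for large $T$. Choose $N$ contexts on a grid of spacing $\Delta^{1/\alpha}$ and $K$ courses on a grid of spacing $\Delta^{1/\beta}$.

Any table on these points with values in $\{1/2,1/2+\Delta\}$ is 1-Lipschitz for the metric in Assumption 1. By McShane's theorem [19], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Truncating the extension to $[0,1]$ gives an admissible $f$. It remains to check a condition of Theorem 3.

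- If $\rho=\rho_2$, then $S=\rho^{-a}\le c_0N$.
- If $\rho=\rho_1$, then $\Delta^{a+b+2}T\le c_0$, so $\Delta^2T\le c_0NK$.
- Otherwise $\rho\le\rho_3$, which gives $S\le c_0NK$. In addition, $\rho\le\rho_4$ or $\rho\le\rho_5$. The former gives $\Delta^2T\le c_0NU$, and the latter gives $\Delta^2T\le c_0NU\min\{M,K\}/S$. ∎

*Remark 3:* Let $N_*=T^{a/(a+b+2)}$ and $K_*=T^{b/(a+b+2)}$, and let $U$ and $M$ be fixed powers of $T$. Solving $\rho=\rho_1$ shows that the least storage that attains the unrestricted regret exponent is, up to factors $T^{o(1)}$,
$$
S_*=\begin{cases}N_*+U\min\{M/K_*,1\},&U\le K_*,\\ N_*K_*,&U>K_*.\end{cases}\tag{7}
$$
The storage exponent thus jumps at $U=K_*$. Distributing the catalog never lowers $\rho$, and it can raise $\rho$ only if $M>S$ and $b>a$.

**Corollary 1.** *Consider stochastic bandits without contexts, with regret measured against the best available arm.*

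*(a) Suppose that $n\le T$ arms are each available during one adaptively chosen interval and are held in one list. Then $O(\log^2T)$ bits suffice for expected regret $O(\sqrt{nT\log^3T})$.*

*(b) Suppose that the learner sees only the available subset of $K\le T$ arms, and that arms wake up at most $U$ times and fall asleep at most $U$ times in total. For a large constant $C$ and $C\log^2T\le S\le c_0K$, the minimax regret is*
$$\tilde\Theta\Big(\min\big\{T,\sqrt{TK(1+U/S)}\big\}\Big).$$

*Proof.* Take $N=1$ in the finite model. For (a), use Theorem 1 with $K=n$ and $U^-\le n$, and optimize $\epsilon$.

For the upper bound in (b), use Lemmas 1, 3 and 4 with the set rule and $\sigma=\Theta(S/\log^2T)$, and optimize $\epsilon$. For the lower bound, use case 2 or 3 of Theorem 3 with $M=K$ and
$$\Delta=\min\big\{1/10,\ \sqrt{c_0K\max\{1,U/S\}/T}\big\}.$$
Withholding the lists and reports cannot help the learner. ∎

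Table I compares the guarantees. It omits logarithmic factors and evaluates instance-dependent dimensions at their worst-case values.

**Table I. Theoretical Comparison**

| Algorithm | Context | Catalog | Space | Regret |
|---|---|---|---|---|
| RHT, DSRHT [1] | Yes | Uploads | $T$ | $T^{1-1/(a+b+3)}$ |
| Log-Li [10] | No | Fixed | $1$ | $T^{1-1/(b+2)}$ |
| Reward table (cf. [5], [7]) | Yes | Any changes | $N_*K_*$ | $T^{1-1/(a+b+2)}$ |
| DLS | Yes | One unit, turnover at most $K_*$ | $N_*$ | $T^{1-1/(a+b+2)}$ |
| Distributed DLS | Yes | $M$ units, $U\le K_*$ | $N_*+U\min\{M/K_*,1\}$ | $T^{1-1/(a+b+2)}$ |

## VII. Numerical Illustration

The MOOC data in [1] have $d_X=4$ and $d_C=10$. With $\alpha=\beta=1$, the unrestricted minimax regret is $T^{15/16}$ up to logarithmic factors, and $N_*=T^{1/4}$, $K_*=T^{5/8}$. Table II evaluates (7) for these values. Its entries are asymptotic consequences of Theorem 4, not measurements.

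**Table II. Least Storage for Regret $T^{15/16+o(1)}$**

| Changes $U$ | $M=1$ | $M=T^{1/2}$ | $M\ge T^{5/8}$ |
|---|---|---|---|
| $T^{1/4}$ | $T^{1/4}$ | $T^{1/4}$ | $T^{1/4}$ |
| $T^{1/2}$ | $T^{1/4}$ | $T^{3/8}$ | $T^{1/2}$ |
| $T^{5/8}$ | $T^{1/4}$ | $T^{1/2}$ | $T^{5/8}$ |
| $T^{2/3}$ | $T^{7/8}$ | $T^{7/8}$ | $T^{7/8}$ |

Units that publish a common upload order can be treated as one list. The middle rows show that this can save a polynomial factor in storage. The last row shows the jump to the full table.

## VIII. Conclusion

We have determined, within $O(\log^2T)$, the minimax regret of context-aware recommendation as a function of horizon, storage, catalog changes and number of storage units. Forgetting and retesting is nearly optimal whenever the reward table does not fit in memory.

Three questions remain. Our bounds use worst-case dimensions rather than zooming dimensions. They do not restrict computation within a round. When there are more units than bits of state, they use one budget for uploads and deletions, and we have not determined the trade-off for two very different budgets.

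## Appendix A: Proofs of Lemmas 1 and 5

*Proof of Lemma 1.* Fix $t_0,n\le T$, and consider the test, if any, whose first sample is taken in round $t_0$. Whether a round contributes to this test is decided before its reward is drawn. So the differences $r_t-f(x_t,c_t)$ over its first $n$ samples, padded with zeros if there are fewer, form a martingale difference sequence. Each lies conditionally in an interval of length 1.

By the Hoeffding–Azuma inequality, their sum exceeds $nw(n)$ in absolute value with probability at most $2e^{-2nw(n)^2}=2T^{-4}$. All means in the test lie in $[\mu(P,v),\mu(P,v)+\epsilon]$. A union bound over $(t_0,n)$ proves (2). ∎

*Proof of Lemma 5.* Store a count and a reward sum for each pair $(P,v)$. Recommend from the occupied cell with the largest $\hat\mu+w(n)$, taking this index to be infinite when $n=0$. The proof of Lemma 1 applies with all samples of one pair treated as one test.

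Under (2), a round whose chosen pair has $n\ge1$ earlier samples costs at most $2\epsilon+2w(n)$. At most $NK$ rounds have $n=0$. By the Cauchy–Schwarz inequality, the total is at most $2\epsilon T+NK+O(\sqrt{NKT\log T})$, which is $O(\epsilon T+NK\log T/\epsilon)$. The failure event adds at most $2/T$. ∎

## Appendix B: Proof of Lemma 6

Condition on $G$. Let $\mathbb P_j$ be the law of the observations when $J=j$, and let $\mathbb P_0$ be the law when no mean is raised. Let $n_j$ count the rounds in which entry $j$ is recommended to type $P$. Then $\sum_j\mathbb E_0[n_j]\le\tau/N$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le4\Delta^2\,\mathbb E_0[n_j]$. By Pinsker's inequality,
$$\mathbb P_j[\pi_t(P)=j]\le\mathbb P_0[\pi_t(P)=j]+\sqrt{2\Delta^2\,\mathbb E_0[n_j]}.$$
Average over the $n$ values of $j$, use concavity of the square root, and then average over $G$. ∎
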